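\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\algo}{\texttt{LROC}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ROC}{\mathrm{ROC}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\Gini}{\mathrm{Gini}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Gap}{\mathrm{Gap}}
\DeclareMathOperator{\sign}{sign}

\title{\algo: The Exact Price of Fairness at Every Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
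\maketitle

\begin{abstract}
A practitioner can train a new fair classifier for each operating point, or deploy one score that is fair at all thresholds. We determine exactly how much the second choice can cost. The answer covers every convex fairness requirement that constant classifiers meet. Groups may be numerous, overlapping or hidden at prediction time, their ROCs may cross, and disparity may be measured in any norm. We give the worst-case AUC of the best fair score as an explicit function of the area under the envelope of all fair classifiers. In particular, fairness at every threshold costs at most $0.0783\ldots$ in AUC. It retains at least a fraction $1/(2\omega_*^2)=0.6755\ldots$ of the envelope's AUC above chance, where $\omega_*\tan\omega_*=1$. We also find the exact price in cost-sensitive risk, uniformly over costs, which is $3/2-\sqrt2$, and in true positive rate, uniformly over false positive rates, which is $1/e$. The guarantees come from black-box reductions to ordinary fair classification, in which each individual is scored by one randomly drawn fair classifier. The matching lower bounds hold for equalized odds and apply to all randomized scores.
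\end{abstract}

\section{Introduction}

Risk scores used in lending, hiring and medicine often outlive the thresholds applied to them. Budgets change, and different users of a score weigh errors differently. A fairness guarantee for one threshold says little about the next. This has led several authors to ask for scores that are fair at \emph{all} thresholds \cite{chenwu,vogel,nandy,froc}. In particular, Vummintala, Das and Gujar \cite{froc} define $\varepsilon_p$-Equalized ROC and ask for the least loss in the area under the ROC curve (AUC) needed to reach it. Their algorithm \texttt{FROC} treats two observed groups, the $\mathcal L_1$ norm and essentially non-crossing ROCs.

\medskip\noindent\textbf{Two Sources of Loss.}
Part of this loss is the familiar cost of fair classification, which is paid even when the operating point is known in advance. Training the best fair classifier separately for each false positive rate traces a curve that we call the \emph{fair envelope}. The rest of the loss comes from using one score. The thresholds of a score accept nested sets of individuals, whereas the classifiers on the envelope need not be nested \cite{divol}. Forcing them to be nested by unions, intersections or votes can destroy their fairness \cite{ilvento}. This second loss decides whether post-processing once can replace retraining. To our knowledge, no sharp bound on it was known.

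\medskip\noindent\textbf{Our Approach.}
We draw one of $k$ fair classifiers at random and report a score that encodes both the draw and the decision. Every threshold of this \emph{lottery} is a mixture of fair classifiers, so it is fair. Our algorithm \algo\ spaces the $k$ operating points along a sine curve, which turns the AUC of the lottery into a midpoint rule for the area under the envelope. For the converse, we build equalized odds instances on which every fair score is a noisy function of a lottery. The hardest envelope turns out to be an arc of an ellipse.

\medskip\noindent\textbf{Our Contributions.}
\begin{itemize}
\item We find the exact worst-case AUC of a fair score at every level of the envelope's AUC (Theorems~\ref{thm:upper} and~\ref{thm:lower}). This gives the sharp ratio $0.6755\ldots$ and the sharp additive loss $0.0783\ldots$ (Corollary~\ref{cor:constants}).
\item \algo\ comes within a factor $1-k^{-2}$ of this bound with $k$ calls to a fair classification method. It needs no assumption on the distribution or the groups.
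\item A lottery of just two classifiers is within $3/2-\sqrt2=0.0857\ldots$ of the best fair classifier for all misclassification costs at once. This is sharp already for two groups (Theorem~\ref{thm:cost}).
\item The sharp bound on the vertical distance to the envelope is $1/e$ (Theorem~\ref{thm:gap}).
\end{itemize}

\subsection{Related Work}

\textbf{Fairness at One Threshold.}
Hardt, Price and Srebro \cite{hardt} introduced equalized odds and its post-processing. Fair classifiers can now be computed for general model classes \cite{agarwal}, overlapping groups \cite{kearns,xian} and hidden attributes \cite{biasscore,xian}. Such methods supply the queries that we use.

\smallskip\noindent\textbf{Fairness at All Thresholds.}
Chen and Wu \cite{chenwu} and \texttt{FROC} \cite{froc} give algorithms for threshold-invariant fairness. Nandy et al.\ \cite{nandy} optimize over randomized maps between score bins. Vogel, Bellet and Cl\'emen\c{c}on \cite{vogel} constrain only finitely many points of the ROC, out of concern that full equality ruins ranking performance, and they call for a theory of this trade-off. Our results bound what the extra thresholds can cost.

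Sometimes they cost nothing. Under exact equalized odds with disjoint observed groups, the envelope is the minimum of the groups' optimal ROCs \cite{hardt}, and Blackwell's theorem for dichotomies \cite{blackwell} lets every group be garbled to that curve. Gaucher, Schreuder and Chzhen \cite{gaucher} prove an analogous statement for demographic parity. The work closest to ours is that of Divol and Gaucher \cite{divol}. For demographic parity with a hidden binary attribute, they show that the optimal fair regressor yields all the optimal fair classifiers exactly when those classifiers are nested, and that nestedness can fail. We determine how large the resulting loss can be. Singh, Kash and Ohannessian \cite{singh} show limits of scoring for a different problem, the fairness of exposure in ranked lists.

\smallskip\noindent\textbf{Borrowed Ideas.}
The envelope is the ROC convex hull \cite{provost} of the fair classifiers. In robust information aggregation, such a hull appears as a Blackwell supremum \cite{oliveira}, and following one random source is known as the random dictator rule \cite{arieli}. Our AUC lower bound uses the energy distance inequality \cite{szekely}. The weights in Theorem~\ref{thm:gap} are those of the minimax regret pricing rule of Bergemann and Schlag \cite{bergemann}.

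\section{Preliminaries}

\subsection{Probabilistic Binary Classification}

Let $Y\in\{0,1\}$ be the label, and let $X\in\X$ be everything that a predictor may see. It may or may not reveal group membership. In post-processing, $X$ is the output of the trained model, together with the group if that is available. Let $H$ and $G$ be the laws of $X$ given $Y=0$ and $Y=1$. For a signed measure $\psi$ we write $\psi(h)=\int h\,d\psi$.

A \emph{classifier} is a measurable $h:\X\to[0,1]$ giving the probability of acceptance. Its \emph{operating point} is $(\mathrm{FPR},\mathrm{TPR})=(H(h),G(h))$. Its risk at cost $c\in[0,1]$ is
\[R_c(h)=c\,H(h)+(1-c)(1-G(h)).\]
Up to normalization, this covers all class priors and misclassification costs.

A \emph{score} $S$ is a randomized real function of $X$. Its threshold classifiers are $h_{S,t}(x)=\PP(S\ge t\mid X=x)$. Their operating points, with jumps filled by segments, form the curve $\ROC_S$. We write $\ROC_S(\alpha)$ for its greatest height at FPR $\alpha$, and $\AUC(S)$ for the area under it. We rescale this area as $\Gini(S)=2\AUC(S)-1$. Then $\Gini(S)=\E\sign(S_1-S_0)$, where $S_1$ and $S_0$ are the scores of an independent positive and negative individual.

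\subsection{Fairness in Classification}

\begin{definition}[Fair class and fair score]
A \emph{fair class} is a convex set $\F$ of classifiers that contains the constants $0$ and $1$. A score $S$ is \emph{$\F$-fair} if $h_{S,t}\in\F$ for every $t\in\mathbb R$.
\end{definition}

For example, let $\F$ consist of the classifiers whose operating points in any two groups are within $\varepsilon$ in the $\mathcal L_p$ norm. Then $\F$-fairness is $\varepsilon_p$-Equalized ROC, with groups compared at a common threshold as in \texttt{FROC}. The case $\varepsilon=0$ is equalized odds. Demographic parity, equal opportunity, the $80\%$ rule and Lipschitz individual fairness \cite{dwork} also define fair classes. These may be intersected with each other, and with the convex hull of any model class that contains the constants.

We assume that the set of operating points of $\F$ is closed. Otherwise our guarantees hold for its closure with an arbitrarily small extra error, since each score we build depends on finitely many operating points.

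\subsection{Problem Formulation}

The \emph{fair envelope} is $\ROC_\F(\alpha)=\max\{G(h):h\in\F,\ H(h)=\alpha\}$. Let $\AUC_\F$ be the area under it, and let $\Gini_\F=2\AUC_\F-1$. No fair score has an ROC that rises above the envelope. Our main task is to compare
\[\OPT(\F)=\sup\{\Gini(S):S\text{ is $\F$-fair}\}\]
with $\Gini_\F$. We also measure the loss at the worst operating point:
\[
\Reg(S)=\sup_{c\in[0,1]}\Big[\inf_t R_c(h_{S,t})-\min_{h\in\F}R_c(h)\Big],\qquad
\Gap(S)=\sup_{\alpha\in[0,1]}\big[\ROC_\F(\alpha)-\ROC_S(\alpha)\big].
\]

Our lower bounds use \emph{equalized odds instances}. In these, $\X$ is finite, there are finitely many groups, and $\F$ consists of \emph{all} classifiers that have the same operating point in every group. We use two kinds. \emph{Hidden groups} are the values of an attribute $A$ that the predictor does not see. \emph{Overlapping groups} are subsets of $\X$, so the predictor sees all memberships.

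\section{Our Approach}

\subsection{Query Model}

Put $\mu=(G+H)/2$ and $\nu=G-H$. We describe a classifier by its balanced acceptance rate $u=\mu(h)$ and its advantage $v=\nu(h)$. A \emph{query} at $u\in[0,1]$ returns a classifier attaining
\[f(u)=\max\{\nu(h):h\in\F,\ \mu(h)=u\}.\]
This is ordinary fair classification with one more linear constraint. The function $f$ is concave. The map $(\mathrm{FPR},\mathrm{TPR})\mapsto(u,v)$ preserves area and sends the diagonal to $v=0$. Hence
\begin{equation}\label{eq:f}
0\le f(u)\le2\min(u,1-u),\qquad \Gini_\F=2\int_0^1f(u)\,du.
\end{equation}

\subsection{Lottery Scores}

\begin{definition}[Lottery]
Let $h_1,\dots,h_k$ be classifiers and $p$ a probability vector. Their \emph{lottery} draws $I\sim p$ independently of $X$ and runs $h_I$. It outputs $S=2k+1-I$ if $h_I$ accepts, and $S=k+1-I$ otherwise.
\end{definition}

\begin{lemma}\label{lem:lottery}
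A lottery of members of $\F$ is $\F$-fair. If $h_i$ has coordinates $(u_i,v_i)$, then
\begin{equation}\label{eq:lottery}
\Gini(S)=\sum_ip_i^2v_i+2\sum_{i<j}p_ip_j\big[u_jv_i+(1-u_i)v_j\big].
\end{equation}
\end{lemma}

Neither conclusion depends on how the classifiers are correlated. This is what lets us treat them as black boxes.

\subsection{Choosing the Operating Points}

Let $\omega_*=0.8603\ldots$ be the root of $\omega\tan\omega=1$ in $(0,\pi/2)$.

\begin{algorithm}[ht]
\caption{\algo}
\begin{algorithmic}[1]
\Require query access to $\F$, an integer $k\ge1$, a parameter $\omega\in(0,\omega_*]$
\State Find $\xi\in(0,\omega]$ with $k\tan(\xi/k)\tan\xi=\omega\tan\omega$, and set $\delta\gets\xi/k$
\For{$i=1,\dots,k$}
\State $u_i\gets\dfrac12+\dfrac{k\sin\delta}{2\cos\xi}\,\sin\big((2i-1-k)\delta\big)$
\State $h_i\gets$ the answer to the query at $u_i$
\EndFor
\State \Return the lottery of $h_1,\dots,h_k$ with equal weights
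\end{algorithmic}
\end{algorithm}

The number $\xi$ exists because the left side of its equation increases continuously from $0$ and is at least $\omega\tan\omega$ at $\xi=\omega$.

\section{Theoretical Analysis}

\subsection{AUC Loss Analysis}

For $\gamma\in[0,1]$ define
\begin{equation}\label{eq:Psi}
\Psi(\gamma)=\sup_{0<\omega\le\omega_*}\frac{\gamma-(1-\omega\tan\omega)^2}{2\omega^2}.
\end{equation}

\begin{theorem}[Guarantee]\label{thm:upper}
For every distribution and every fair class $\F$, \algo\ returns an $\F$-fair score with
\[\Gini(S)\ge\Big(1-\frac1{k^2}\Big)\frac{\Gini_\F-(1-\omega\tan\omega)^2}{2\omega^2}.\]
Consequently $\OPT(\F)\ge\Psi(\Gini_\F)$.
\end{theorem}

\begin{theorem}[Optimality]\label{thm:lower}
For every $\gamma\in(0,1)$ and $m\ge3$, there is an equalized odds instance with $m$ hidden groups such that
\[\Gini_\F\ge\gamma-\frac1{2(m-2)^2}\qquad\text{and}\qquad\OPT(\F)\le\Psi(\gamma).\]
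The same inequalities hold for an instance with finitely many overlapping groups.
\end{theorem}

\begin{corollary}[Exact price in AUC]\label{cor:constants}
For $0<\gamma<1$, the infimum of $\OPT(\F)$ over all distributions and fair classes with $\Gini_\F\ge\gamma$ equals $\Psi(\gamma)$. Every fair class satisfies
\begin{align*}
\OPT(\F)&\ge\frac{\Gini_\F}{2\omega_*^2}=(0.6755\ldots)\,\Gini_\F,\\
\AUC_\F-\sup_{S\ \F\text{-fair}}\AUC(S)&\le\frac12\Big(1-\frac1{\sqrt2}\tan\frac1{\sqrt2}\Big)^2=0.0783\ldots
\end{align*}
Neither constant can be improved, even for equalized odds.
\end{corollary}

The two bounds use the fixed parameters $\omega=\omega_*$ and $\omega=1/\sqrt2$. So the queries can be chosen before seeing any data.

\begin{remark}[Inexact queries]
Suppose that a learner returns $h_i$ with $|\mu(h_i)-u_i|\le\eta$ and $\nu(h_i)\ge f(u_i)-\eta$. Suppose also that each $h_i$ lies in a fair class $\F'$, for instance $\F$ with a tolerance enlarged by sampling error. By Lemma~\ref{lem:lottery}, the output is $\F'$-fair and its Gini guarantee drops by at most $4\eta$. Neither error accumulates over the $k$ queries.
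\end{remark}

\subsection{Loss at the Worst Operating Point}

\begin{theorem}[Cost-sensitive risk]\label{thm:cost}
Every fair class has a lottery $S$ of at most two of its members with $\Reg(S)\le3/2-\sqrt2$. For every $\eta>0$, there is an equalized odds instance with two hidden groups on which every fair score has $\Reg(S)\ge3/2-\sqrt2-\eta$. The same instance gives this lower bound for equal opportunity and for demographic parity.
\end{theorem}

\begin{theorem}[True positive rate]\label{thm:gap}
For every $\eta>0$, every fair class has a lottery $S$ of its members with $\Gap(S)\le1/e+\eta$. There are equalized odds instances of both kinds on which every fair score has $\Gap(S)\ge1/e-\eta$.
\end{theorem}

The three criteria are served by different lotteries. Complete proofs are in the appendix. The argument for AUC runs as follows.

\noindent\underline{Step 1:} With the spacing of \algo, formula~\eqref{eq:lottery} is a multiple of a midpoint sum for $f$. Midpoint sums overestimate the integral of a concave function.

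\noindent\underline{Step 2:} On the cube $\{0,1\}^k$, equalized odds can force every fair classifier to be affine. A score with affine thresholds can be simulated from one random coordinate.

\noindent\underline{Step 3:} On an elliptic envelope, a constant potential certifies that no lottery beats $\Psi$. Linear programming duality then reduces the number of hidden groups to $k+1$.

\section{Numerical Illustration}

Table~\ref{tab:values} evaluates~\eqref{eq:Psi}. These are worst-case values, and we report no experiments.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
AUC of the fair envelope & 0.70 & 0.80 & 0.90 & 0.95 & 0.99\\
AUC that one fair score can always reach & 0.644 & 0.726 & 0.823 & 0.884 & 0.954\\
\bottomrule
\end{tabular}
\caption{The exact trade-off, rounded to three decimals.}\label{tab:values}
\end{table}

Few groups are needed to approach the worst case. Two hidden groups can force an AUC loss arbitrarily close to $1/16=0.0625$ (Remark~\ref{rem:two}). The hidden-group bound of Theorem~\ref{thm:lower} also survives a small tolerance $\varepsilon>0$ (Remark~\ref{rem:eps}).

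\section{Conclusion}

Fair scoring reduces to fair classification, and we have found the exact worst-case loss under three standard measures of performance. The optimality is in the minimax sense. On a particular instance, including the setting of \texttt{FROC} with two observed groups, a tailored score may do better than a lottery. Our scores are randomized, as are those of \cite{froc,nandy}. The exact AUC price for a fixed number of groups, or for a fixed positive tolerance, remains open.

\appendix
\section*{Appendix}

\section{Analysis of \algo}

For a score $S$, let $\mu_S$ and $\nu_S$ be the measures on $\mathbb R$ that it induces from $\mu$ and $\nu$. Substitute $G=\mu+\nu/2$ and $H=\mu-\nu/2$ in the definition of $\Gini(S)$. Since $\sign$ is odd,
\begin{equation}\label{eq:gini}
\Gini(S)=\iint\sign(s-s')\,\nu_S(ds)\,\mu_S(ds').
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:lottery}]
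The threshold classifiers are $\sum_{i\le j}p_ih_i$ and $\sum_{i\le j}p_i+\sum_{i>j}p_ih_i$, for $0\le j\le k$. Each is a convex combination of $0,1,h_1,\dots,h_k$.

The outcome ``$h_i$ accepts'' has $(\mu,\nu)$-mass $p_i(u_i,v_i)$, and ``$h_i$ rejects'' has mass $p_i(1-u_i,-v_i)$. In~\eqref{eq:gini}, this pair of outcomes contributes $p_i^2v_i$. For $i<j$, the four pairs involving both indices contribute $p_ip_j$ times
\[
[v_iu_j-v_ju_i]+[v_i(1-u_j)+v_ju_i]+[v_j(1-u_i)+v_iu_j]+[v_j(1-u_i)-v_i(1-u_j)].
\]
This equals $2u_jv_i+2(1-u_i)v_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\lambda=\omega\tan\omega\le1$, $y=k\tan\delta$ and $\theta_i=(2i-1-k)\delta$. Define
\[b_i=\frac12+\frac{y}{2\cos\xi}\sin\big((2i-k)\delta\big),\qquad0\le i\le k.\]
Since $y\tan\xi=\lambda$, these numbers increase from $b_0=(1-\lambda)/2$ to $b_k=(1+\lambda)/2$. The addition formulas give
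\[\frac{b_{i-1}+b_i}2=u_i,\qquad b_i-b_{i-1}=\frac{y\sin\delta\cos\theta_i}{\cos\xi}.\]
In particular, all queries lie in $(0,1)$. By~\eqref{eq:lottery}, $\Gini(S)=\frac2k\sum_iW_if(u_i)\ge0$, where
\[
W_i=\frac1k\Big[\frac12+\sum_{j>i}u_j+\sum_{j<i}(1-u_j)\Big]
=\frac12+\frac{\sin\delta}{2\cos\xi}\Big[\sum_{j>i}\sin\theta_j-\sum_{j<i}\sin\theta_j\Big].
\]
Both sums telescope, because $2\sin\delta\sin\theta=\cos(\theta-\delta)-\cos(\theta+\delta)$. The last bracket equals $(\cos\theta_i\cos\delta-\cos\xi)/\sin\delta$. Therefore
\[\frac2kW_i=\frac{\cos\theta_i\cos\delta}{k\cos\xi}=\frac{b_i-b_{i-1}}{y^2}.\]
Concavity of $f$ on each interval, followed by~\eqref{eq:f}, gives
\[
\Gini(S)\ge\frac1{y^2}\int_{b_0}^{b_k}f\ge\frac1{y^2}\Big(\frac{\Gini_\F}2-2b_0^2\Big)=\frac{\Gini_\F-(1-\lambda)^2}{2y^2}.
\]
Finally, $y\le\omega/\cos\delta$ and $\cos^2\delta\ge1-\delta^2\ge1-k^{-2}$. This proves the bound when the numerator is nonnegative. Otherwise the bound follows from $\Gini(S)\ge0$.
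\end{proof}

\section{Instances on Which Only Lotteries Are Fair}

Fix rational points $(\alpha_i,\beta_i)\in(0,1)^2$ for $1\le i\le k$. Let $Z\in\{0,1\}^k$ have law $H=\bigotimes_i\mathrm{Bern}(\alpha_i)$ given $Y=0$ and law $G=\bigotimes_i\mathrm{Bern}(\beta_i)$ given $Y=1$. The classifier $z\mapsto z_i$ has operating point $(\alpha_i,\beta_i)$.

Let $V$ be the space of affine functions on $\{0,1\}^k$, and let $V^\perp$ be the space of signed measures that annihilate $V$. We call an instance whose features include $Z$ \emph{rigid} if its fair classifiers are exactly the $[0,1]$-valued affine functions of $Z$.

\begin{lemma}[Hidden groups]\label{lem:hidden}
For any $\psi_1,\dots,\psi_{2r}\in V^\perp$, there is an instance with $X=Z$ and $r+1$ hidden groups in which $h$ satisfies equalized odds if and only if $\psi_j(h)=0$ for all $j$. In particular, a rigid instance exists. For $k=2$, there is one with two groups in which equalized odds, equal opportunity and demographic parity coincide.
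\end{lemma}

\begin{proof}
Let $A$ be uniform on $\{0,\dots,r\}$ and independent of $Y$. Give group $a\ge1$ the conditional laws $H+\tau\psi_{2a-1}$ and $G+\tau\psi_{2a}$. Give group $0$ the laws $H-\tau\sum_a\psi_{2a-1}$ and $G-\tau\sum_a\psi_{2a}$. For small $\tau>0$ these are probability measures, because $H,G$ have full support and $\psi_j(1)=0$. They average to $H$ and $G$. Equalized odds says that each group's rates equal the average rates, which means $\psi_j(h)=0$ for all $j$.

The instance is rigid if the $\psi_j$ span $V^\perp$. For $k=2$, this space is spanned by one measure $\psi$. Take $r=1$ and $\psi_1=\psi_2=\psi$. Then all three criteria say $\psi(h)=0$.
\end{proof}

\begin{lemma}[Overlapping groups]\label{lem:overlap}
There is a rigid instance with overlapping groups.
\end{lemma}

\begin{proof}
Add a feature $J\in\{1,2,3\}$, independent of $Z$ given $Y$. It is uniform given $Y=0$, and $\PP(J=j\mid Y=1)=j/6$. Let $H',G'$ be the conditional laws of $(Z,J)$, and let $\ell=dG'/dH'$. For each $z$, the three values $\ell(z,j)$ are distinct. Put $U=V+\ell V$. All data are rational, so the space
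\[\{\chi:H'(\chi g)=0\text{ for all }g\in U\}\]
has a basis of integer-valued functions $\chi_1,\dots,\chi_r$. Put $\chi_0=0$, and choose an integer $N>\max_l\|\chi_l\|_\infty$.

Add a last independent feature, uniform on $\{1,\dots,2N\}$, so that $\X$ has $2N$ copies of each $(z,j)$. A \emph{group of type $l$} is any subset of $\X$ with exactly $N+\chi_l(z,j)$ copies of each $(z,j)$. We use all groups of types $0,\dots,r$. Since $1,\ell\in U$, every group has probability $1/2$ under each label.

Let $h$ be fair. Compare two groups of type $0$ that differ by exchanging one copy of $(z,j)$ for another. This shows that $h$ depends only on $(z,j)$. For any such $h$, a group of type $l$ has rates
\[H'(h)+H'(\chi_lh)/N\qquad\text{and}\qquad G'(h)+H'(\chi_l\ell h)/N.\]
So fairness is equivalent to $h\in U$ and $\ell h\in U$. Every $h\in V$ satisfies these conditions. Conversely, let $h=g_1+\ell g_2$ and $\ell h=g_3+\ell g_4$ with all $g_i\in V$. Then $\ell^2g_2+\ell(g_1-g_4)-g_3=0$. For each $z$, this quadratic in $\ell$ has three roots. Hence $g_2=0$ and $h\in V$.
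\end{proof}

\begin{lemma}[Structure]\label{lem:structure}
Let $K_z$ be the law of a score given $Z=z$, and suppose that all its threshold classifiers lie in $V$. Then there are a probability vector $p$ and probability measures $\pi_i^\pm$ such that
\[K_z=\sum_ip_i\big(z_i\pi_i^++(1-z_i)\pi_i^-\big).\]
Hence every point of its ROC is the operating point of a classifier
\begin{equation}\label{eq:form}
\sum_ip_i\big(s_iz_i+t_i(1-z_i)\big),\qquad s_i,t_i\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
Half-lines determine a finite signed measure, so $K_z=K_0+\sum_iz_iM_i$ with $M_i=K_{e_i}-K_0$. Let $M_i=M_i^+-M_i^-$ be the Jordan decomposition. Its two parts have equal mass, and
\[K_z=M_0+\sum_i\big(z_iM_i^++(1-z_i)M_i^-\big),\qquad M_0=K_0-\sum_iM_i^-.\]
Take densities with respect to $\sum_zK_z$. The density of $M_0$ is the pointwise minimum over $z$ of the densities of $K_z$, so $M_0\ge0$. Absorb $M_0$ by adding it to both $M_1^+$ and $M_1^-$. Let $p_i$ be the common mass of $M_i^\pm$ and normalize, choosing $\pi_i^\pm$ arbitrarily if $p_i=0$. The last claim holds because the classifiers~\eqref{eq:form} form a closed convex set containing all thresholds.
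\end{proof}

\section{Optimality for AUC}

\subsection{A Bound on Every Fair Score}

For bounded real random variables $\sigma,\zeta$, put $D(\sigma,\zeta)=\frac12\E|\sigma-\zeta|$, always computed with independent copies. This is bilinear in the two laws. In terms of distribution functions, $\E|\sigma-\zeta|=\int(F_\sigma+F_\zeta-2F_\sigma F_\zeta)$. This gives the energy distance inequality
\begin{equation}\label{eq:energy}
2D(\sigma,\zeta)-D(\sigma,\sigma)-D(\zeta,\zeta)=\int(F_\sigma-F_\zeta)^2\ge0.
\end{equation}
For a score $S$, let $\sigma_S\in[-2,2]$ be the density $d\nu_S/d\mu_S$ evaluated at a point drawn from $\mu_S$. Symmetrizing~\eqref{eq:gini} gives
\begin{equation}\label{eq:giniD}
\Gini(S)\le D(\sigma_S,\sigma_S).
\end{equation}
For a point $P=(u,v)$ with $0<u<1$, let $\sigma_P$ equal $v/u$ with probability $u$ and $-v/(1-u)$ otherwise. Let $P_i$ denote $(\alpha_i,\beta_i)$ in $(u,v)$ coordinates, and define
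\[M=\max_q\sum_{i,j}q_iq_jD(\sigma_{P_i},\sigma_{P_j}),\]
where $q$ ranges over probability vectors.

\begin{lemma}\label{lem:M}
Every rigid instance has $\OPT(\F)\le M$. There is also an instance with only $k+1$ hidden groups in which $z_1,\dots,z_k$ are fair and $\OPT(\F)\le M$.
\end{lemma}

\begin{proof}
Let $q$ attain $M$, and let $\zeta$ be the $q$-mixture of the $\sigma_{P_i}$. Then $D(\zeta,\zeta)=M$. First-order optimality of $q$ gives $D(\sigma_{P_i},\zeta)\le M$ for all $i$.

Since $\zeta$ has at most $2k$ atoms, the convex function $\phi(t)=\E|t-\zeta|$ can be written as $\max_{0\le j\le2k}(a_j+b_jt)$. Define signed measures $C_j=a_j\mu+b_j\nu$ on the cube. Consider a score $S$ based on $Z$. Partition $\mathbb R$ into Borel sets $B_j$ such that piece $j$ attains $\phi(d\nu_S/d\mu_S)$ on $B_j$, and put $g_j(z)=K_z(B_j)$. By~\eqref{eq:energy} and~\eqref{eq:giniD},
\begin{equation}\label{eq:linear}
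\Gini(S)\le\E\phi(\sigma_S)-M=\sum_jC_j(g_j)-M.
\end{equation}

Now consider the linear program that maximizes $\sum_jC_j(g_j)$ subject to $g_j\ge0$, $\sum_jg_j=1$ and $g_j\in V$. A feasible point is a score with values in $\{0,\dots,2k\}$ and affine thresholds. By Lemma~\ref{lem:structure}, its objective is at most
\[
\sum_ip_i\Big[\max_jC_j(z_i)+\max_jC_j(1-z_i)\Big]=\sum_ip_i\,\E\phi(\sigma_{P_i})\le2M.
\]
In a rigid instance, the $g_j$ of a fair score are feasible. So~\eqref{eq:linear} proves the first claim.

Dualize the constraints $g_j\in V$. Strong duality gives $\psi_0,\dots,\psi_{2k}\in V^\perp$ such that
\begin{equation}\label{eq:dual}
\sum_jC_j(g_j)\le2M+\sum_j\psi_j(g_j)\quad\text{whenever }g_j\ge0\text{ and }\sum_jg_j=1.
\end{equation}
Since $\psi_0(1)=0$, we may subtract $\psi_0$ from every $\psi_j$ and so assume $\psi_0=0$. Apply Lemma~\ref{lem:hidden} to $\psi_1,\dots,\psi_{2k}$. In that instance each $z_i$ is fair. For a fair score, each $\psi_j$ annihilates $z\mapsto K_z(B)$ for all half-lines $B$, and hence for all Borel sets $B$. Now~\eqref{eq:linear} and~\eqref{eq:dual} give $\Gini(S)\le M$.
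\end{proof}

To evaluate $M$, suppose that $P=(u,v)$ and $P'=(u',v')$ lie on the graph of a concave function vanishing at $0$ and $1$, with $u\le u'$. Then
\[\frac vu\ge\frac{v'}{u'}\ge-\frac v{1-u}\ge-\frac{v'}{1-u'}.\]
Both $\sigma_P$ and $\sigma_{P'}$ have mean zero, so
\begin{equation}\label{eq:D}
D(\sigma_P,\sigma_{P'})=\E(\sigma_P-\sigma_{P'})_+=v+(1-u)v'-(1-u')v=u'v+(1-u)v'.
\end{equation}

\subsection{The Elliptic Envelope}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\omega\in(0,\omega_*)$. Put $\lambda=\omega\tan\omega$, $\rho=\omega/(2\cos\omega)$ and $r=(1-\lambda)/\cos\omega$. Since $\lambda\ge\sin^2\omega$, we have $0<1-\lambda\le\cos^2\omega$. Consider the arc
\[P(\theta)=\big(\tfrac12+\rho\sin\theta,\ r\cos\theta\big),\qquad|\theta|\le\omega.\]
Its endpoints are $(\frac{1\mp\lambda}2,1-\lambda)$. Join them to $(0,0)$ and $(1,0)$ by segments, which have slopes $2$ and $-2$. The slope of the arc at its left end is
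\[2(1-\lambda)\tan\omega/\omega\le2\sin\omega\cos\omega/\omega<2.\]
So the resulting curve is concave and lies in the triangle $0\le v\le2\min(u,1-u)$. Twice the area under it is
\[\gamma(\omega)=(1-\lambda)^2+2\rho r(\omega+\sin\omega\cos\omega).\]
This is continuous in $\omega$, tends to $1$ as $\omega\to0$, and tends to $0$ as $\omega\to\omega_*$. Choose $\omega$ with $\gamma(\omega)=\gamma$.

\emph{A constant potential.} By~\eqref{eq:D},
\[D(\sigma_{P(\theta)},\sigma_{P(\theta')})=r\Big[\frac{\cos\theta+\cos\theta'}2+\rho\sin|\theta-\theta'|\Big].\]
Let $\theta'$ be uniform on $[-\omega,\omega]$, and let $\zeta_*$ be the corresponding mixture of the $\sigma_{P(\theta')}$. The mean of $\cos\theta'$ is $\sin\omega/\omega$. The mean of $\sin|\theta-\theta'|$ is $(1-\cos\omega\cos\theta)/\omega$. The terms in $\cos\theta$ cancel by the choice of $\rho$. Thus, for every $\theta\in[-\omega,\omega]$,
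\begin{equation}\label{eq:Phi}
D(\sigma_{P(\theta)},\zeta_*)=\frac{r(\omega+\sin\omega\cos\omega)}{2\omega\cos\omega}=\frac{\gamma-(1-\lambda)^2}{2\omega^2}=:\Phi.
\end{equation}
Here $0<\Phi\le\Psi(\gamma)$. Averaging over $\theta$ gives $D(\zeta_*,\zeta_*)=\Phi$. By~\eqref{eq:energy}, every mixture $\sigma$ of the $\sigma_{P(\theta)}$ has $D(\sigma,\sigma)\le2\Phi-\Phi=\Phi$. Hence $M\le\Phi$ for any finite set of points on the arc.

\emph{Discretization.} Take $k=m-1$ points of the arc, including both endpoints, at parameter spacing $\Delta=2\omega/(k-1)$. Each chord cuts off area $\rho r(\Delta-\sin\Delta)/2\le\rho r\Delta^3/12$, and $\rho r\le\omega/2$. So the convex hull of these points, $(0,0)$ and $(1,0)$ has doubled area at least
\[\gamma-\frac{2\omega^4}{3(k-1)^2}>\gamma-\frac{0.37}{(m-2)^2}.\]
Multiply all $v$-coordinates by a number slightly below $1$. This makes $M<\Phi$ and puts all FPRs and TPRs in $(0,1)$. Then move the points to nearby rational points. By continuity, we keep $M<\Phi$ and a doubled area above $\gamma-\frac1{2(m-2)^2}$.

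Lemmas~\ref{lem:overlap} and~\ref{lem:M} now give both instances. In each of them, the chosen points belong to fair classifiers, so $\Gini_\F$ is at least the doubled area. Also $\OPT(\F)\le M<\Phi\le\Psi(\gamma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:constants}]
On $(0,1)$, the function $\Psi$ is a finite supremum of increasing affine functions. So it is nondecreasing and continuous there. The first claim follows from Theorem~\ref{thm:upper}, and from Theorem~\ref{thm:lower} applied to $\gamma'$ slightly above $\gamma$ with $m$ large.

The two inequalities are the cases $\omega=\omega_*$ and $\omega=1/\sqrt2$ of~\eqref{eq:Psi}. A positive term in~\eqref{eq:Psi} needs $1-\omega\tan\omega<\sqrt\gamma$. Hence $\Psi(\gamma)/\gamma\to1/(2\omega_*^2)$ as $\gamma\to0$, and the ratio is sharp. For the additive constant, run the preceding construction with $\omega=1/\sqrt2$ and $m\to\infty$. By~\eqref{eq:Phi}, $\gamma-\Phi=(1-\lambda)^2$.
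\end{proof}

\begin{remark}[Two groups]\label{rem:two}
For the points $(u,v)=(\frac14,\frac12)$ and $(\frac34,\frac12)$, the doubled area is $3/4$, and~\eqref{eq:D} gives $M=5/8$. Perturb them as above and use the rigid two-group instance. The AUC loss approaches at least $1/16$.
\end{remark}

\begin{remark}[Positive tolerance]\label{rem:eps}
In the hidden-group instance of Lemma~\ref{lem:M}, let $S$ satisfy only $\varepsilon_p$-Equalized ROC. Break ties at random and merge its values into $n$ consecutive bins of equal $\mu$-mass. By~\eqref{eq:gini}, this changes its Gini by at most $2/n$. The probability $g(z)$ of each bin satisfies $|\psi_j(g)|\le2\varepsilon/\tau$, with $\tau$ from Lemma~\ref{lem:hidden}. So~\eqref{eq:linear} and~\eqref{eq:dual} give $\Gini(S)\le M+2/n+2n\varepsilon/\tau$. For small $\varepsilon$ and a suitable $n$, this is $M+O(\sqrt{\varepsilon/\tau})$. The envelope can only rise with $\varepsilon$.
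\end{remark}

\section{Cost-Sensitive Risk: Proof of Theorem~\ref{thm:cost}}

Put $d=3-2\sqrt2$, so that $d>0.171>1/6$.

\subsection{Upper Bound}

Use the coordinate $a=2u\in[0,2]$ and the concave function $F(a)=f(a/2)$. It satisfies $0\le F(a)\le\min(a,2-a)$. For $s\ge0$ and $0<a<2$ define
\begin{align*}
L(s)&=\max_{b\in[0,2]}\,[F(b)-sb], & \theta(a)&=F(a)/a,\\
\widetilde L(s)&=\max_{b\in[0,2]}\,[F(b)-s(2-b)], & \eta(a)&=F(a)/(2-a).
\end{align*}
All four functions are continuous. The functions $L,\widetilde L,\theta$ are nonincreasing, and $\eta$ is nondecreasing. We also set $\theta(2)=\eta(0)=0$.

\medskip\noindent\underline{Step 1: Four sufficient conditions.}
Take the lottery of two points $(a_i,v_i)$ on the graph of $F$, with $0<a_1\le a_2<2$ and weights $p_1,p_2$. Write $\theta_i=\theta(a_i)$, $\eta_i=\eta(a_i)$ and
\[g_1=v_1-\theta_2a_1\ge0,\qquad g_2=v_2-\eta_1(2-a_2)\ge0.\]
With $s=2c-1$, a classifier at $(a,v)$ has risk $R_c=1-c-(v-sa)/2$. The four outcomes of the lottery have slopes $\theta_1\ge\theta_2\ge-\eta_1\ge-\eta_2$ in these coordinates, in decreasing order of score. The best threshold accepts those with slope above $s$. So twice the regret at $c$ is
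\[\Delta(s)=\max_b\,[F(b)-sb]-\sum_ip_i\max(0,\ v_i-sa_i,\ -2s).\]
The function $\Delta$ is convex between consecutive slopes. It equals $L(s)$ for $s\ge\theta_1$ and $\widetilde L(-s)$ for $s\le-\eta_2$. Its maximum is therefore attained at one of the four slopes. It suffices to arrange
\begin{equation}\label{eq:four}
L(\theta_1)\le d,\quad\widetilde L(\eta_2)\le d,\quad L(\theta_2)-p_1g_1\le d,\quad\widetilde L(\eta_1)-p_2g_2\le d.
\end{equation}

We also need an inequality that holds for any two such points. Put $r=a_1/a_2$ and $r'=(2-a_2)/(2-a_1)$. Then
\[g_1+rg_2=(1-rr')v_1\le(1-rr')a_1=2r(1-r').\]
Thus $g_1/r+g_2+2r'\le2$, and symmetrically $g_2/r'+g_1+2r\le2$. Adding these and using the AM--GM inequality gives
\begin{equation}\label{eq:star}
g_1+2\sqrt{2g_1}+g_2+2\sqrt{2g_2}\le4.
\end{equation}

\medskip\noindent\underline{Step 2: Choosing the points.}
If $\max F\le d$, any points satisfy~\eqref{eq:four}. Otherwise $L(\theta(a))$ is continuous and nondecreasing, with limits $0$ at $a=0$ and $\max F>d$ at $a=2$. So it is at most $d$ exactly on an interval $(0,a_L]$, and $L(\theta(a_L))=d$. Likewise, $\widetilde L(\eta(a))\le d$ exactly on an interval $[a_R,2)$. If $a_R\le a_L$, take $a_1=a_2=a_L$ and we are done.

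Suppose $a_L<a_R$. Let $(a_1,a_2)$ maximize $a_2F(a_1)+(2-a_1)F(a_2)$ over $[0,a_L]\times[a_R,2]$. Then $a_1$ maximizes $F(a)-\theta_2a$ on $[0,a_L]$, and $a_2$ maximizes $F(a)-\eta_1(2-a)$ on $[a_R,2]$. If $a_1=0$, concavity gives $L(\theta_2)=0$, contradicting $L(\theta_2)\ge L(\theta(a_L))=d$. So $a_1>0$, and symmetrically $a_2<2$.

The first two conditions in~\eqref{eq:four} now hold. Since $a_2>a_L$ and $a_1<a_R$, we have $L(\theta_2)>d$ and $\widetilde L(\eta_1)>d$. Put $e_1=L(\theta_2)-g_1\ge0$ and $e_2=\widetilde L(\eta_1)-g_2\ge0$. The remaining conditions read
\begin{equation}\label{eq:two}
e_1+p_2g_1\le d,\qquad e_2+p_1g_2\le d.
\end{equation}

\medskip\noindent\underline{Step 3: The case $e_1=e_2=0$.}
Take $p_i=g_i/(g_1+g_2)$, and put $g=\sqrt{g_1g_2}$. Both left sides of~\eqref{eq:two} equal $g_1g_2/(g_1+g_2)\le g/2$. By~\eqref{eq:star} and AM--GM, $g+2\sqrt{2g}\le2$. So $g\le(2-\sqrt2)^2=2d$, as required.

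\medskip\noindent\underline{Step 4: The remaining case.}
By symmetry, assume $e_1>0$. The concave function $F(a)-\theta_2a$ then has all its maximizers to the right of $a_L$. So $a_1=a_L$, and the right derivative $\kappa=F'(a_1+)$ exceeds $\theta_2$.

Since $L(\theta_1)=d$, some $a_0<a_1$ has $F(a_0)=\theta_1a_0+d$. We have $F(a_0)\le a_0$ and $F(a_0)\le v_1-\kappa(a_1-a_0)$. These give $a_0(1-\theta_1)\ge d$ and $(a_1-a_0)(\theta_1-\kappa)\ge d$. Hence $P=1-\theta_1$, $Q=\theta_1-\kappa$ and $\kappa$ are positive, they sum to $1$, and $a_1\ge d/P+d/Q$. It follows that
\[
\frac{a_1(5\theta_1+9\kappa)}\kappa\ge d\Big(\frac1P+\frac1Q\Big)\Big(14+\frac{5Q}\kappa\Big)=d\Big(\frac9P+\frac{14}Q+\frac5{P\kappa}\Big).
\]
Split each of the last two terms in half. The product of the resulting five terms is $2756.25/(P^3Q^2\kappa^2)$. This exceeds $22^5$, because $P^3Q^2\kappa^2\le432/7^7$. By AM--GM, the right side exceeds $110d>18$. As $\eta_1=\theta_1a_1/(2-a_1)$, we obtain
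\begin{equation}\label{eq:kappa}
\theta_2<\kappa<\tfrac59\eta_1.
\end{equation}
If $e_2>0$ as well, the mirror argument gives $\eta_1<\frac59\theta_2$, a contradiction. So $e_2=0$ and $g_2=\widetilde L(\eta_1)>d$. Take $p_1=d/g_2$, which satisfies the second condition in~\eqref{eq:two}. For the first we need three bounds.

\emph{Bound on $g_2$.} From $v_2\le2-a_2$ we get $g_2\le(1-\eta_1)v_2$ and $v_2\le2\theta_2/(1+\theta_2)$. With~\eqref{eq:kappa},
\[g_2\le\frac{2\theta_2(1-\eta_1)}{1+\theta_2}\le\frac{2\kappa(1-9\kappa/5)}{1+\kappa}\le\frac29.\]
The last step is equivalent to $(4\kappa-1)^2+\kappa^2/5\ge0$. The first step and $g_2>1/6$ also give $\theta_2\ge1/(12(1-\eta_1))\ge\eta_1/3$.

\emph{Bound on $e_1$.} The graph of $F$ lies below the line $v_1+\kappa(a-a_1)$. Since $\widetilde L(\eta_1)=g_2$, it also lies below $v_1+g_2-\eta_1(a-a_1)$. The convex combination of these lines with slope $\theta_2$ gives
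\[e_1\le g_2\,\frac{\kappa-\theta_2}{\kappa+\eta_1}\le\frac29\cdot\frac{5/9-1/3}{5/9+1}=\frac2{63}.\]

\emph{Bound on $g_1$.} If $g_1\ge3/5$, then $g_2>1/6$ makes the left side of~\eqref{eq:star} exceed $4.1$. So $g_1<3/5$.

Together these give $e_1+p_2g_1\le\frac2{63}+\frac35(1-\frac92d)<0.171<d$. Thus $\Reg(S)\le d/2=3/2-\sqrt2$.

\subsection{Lower Bound}

Use the rigid two-group instance of Lemma~\ref{lem:hidden}. Choose $(\alpha_1,\beta_1)$ close to $(0,2-\sqrt2)$ and $(\alpha_2,\beta_2)$ close to $(\sqrt2-1,1)$. Let $S$ be fair, with weights $p$ from Lemma~\ref{lem:structure}. By~\eqref{eq:form}, each threshold of $S$ has risk at least
\[\sum_{i=1}^2p_i\min\{R_c(0),R_c(1),R_c(z_i),R_c(1-z_i)\}.\]
Put $c_0=1-1/\sqrt2$. At the limiting points, the minimum at cost $c_0$ equals $c_0$ for $i=1$. For $i=2$ it equals $R_{c_0}(z_2)=c_0(\sqrt2-1)=c_0-d$. Since $z_2$ is fair, the regret at $c_0$ is at least $p_1d-o(1)$. By symmetry, the regret at $1-c_0$ is at least $p_2d-o(1)$. The error terms do not depend on $S$, and $\max(p_1,p_2)\ge1/2$. \qed

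\section{True Positive Rate: Proof of Theorem~\ref{thm:gap}}

\subsection{Upper Bound}

Put $\Delta=(1-1/e)/k$ and $\beta_i=1/e+i\Delta$ for $1\le i\le k$. Let $h_i$ minimize the FPR among fair classifiers with TPR at least $\beta_i$. These FPRs are nondecreasing in $i$. The weights $p_i=\Delta/\beta_i$ sum to at most $\int_{1/e}^1d\beta/\beta=1$. Put the remaining weight on $h_{k+1}=0$, and let $S$ be the lottery.

The threshold classifier $\sum_{i\le j}p_ih_i$ has FPR at most $H(h_j)$ and TPR at least $j\Delta=\beta_j-1/e$. Given $\alpha$, let $j$ be the largest index with $\beta_j\le\ROC_\F(\alpha)$. Then $H(h_j)\le\alpha$, so
\[\ROC_S(\alpha)\ge\beta_j-1/e\ge\ROC_\F(\alpha)-1/e-\Delta.\]
If there is no such $j$, the last expression is negative. Hence $\Gap(S)\le1/e+1/k$.

\subsection{Lower Bound}

Put $\delta=1/(k+1)$. Take a rigid instance of either kind with $\alpha_i=\delta^{k+1-i}$ and $\beta_i=i\delta$. Let $S$ be fair, with weights $p$ from Lemma~\ref{lem:structure}. If a classifier of the form~\eqref{eq:form} has FPR at most $\alpha_j$, then $\sum_{i>j}p_is_i\le\delta$ and $\sum_ip_it_i\le\delta/(1-\delta)\le2\delta$. So
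\[\ROC_S(\alpha_j)\le T_j+3\delta,\qquad\text{where }T_j=\sum_{i\le j}p_i\beta_i.\]
Put $g=\Gap(S)+3\delta>0$. Since $z_j$ is fair, $T_j\ge(\beta_j-g)_+$. Set $T_0=\beta_0=0$. The sum $\sum_j(T_j-T_{j-1})/\beta_j$ equals $1$, and it is a combination of $T_1,\dots,T_k$ with nonnegative coefficients. If $g\le\beta_k$, it follows that
\[
1\ge\sum_{j=1}^k\frac{(\beta_j-g)_+-(\beta_{j-1}-g)_+}{\beta_j}\ge\int_g^{\beta_k}\frac{d\beta}{\beta+\delta}=\ln\frac1{g+\delta}.
\]
Thus $g+\delta\ge1/e$, which also holds if $g>\beta_k$. So $\Gap(S)\ge1/e-4/(k+1)$. \qed

\end{document}
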